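# Top-Down Single-Bit Scheduling with Bernoulli Arrivals Is Exactly Solvable on Paths and Even Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohan, Gopalan and Kumar studied wireless schedulers that see one bit per queue, namely whether it is empty. We ask what delay their Top-Down priority rule incurs, and answer exactly for independent Bernoulli arrivals.

We first wrap the rule around a ring with an even number of queues. Run backwards in time, it becomes their Bottom-Up rule with shifted arrival rates. This gives the stationary law at every load below capacity: the numbers of waiting packets are independent geometric variables, conditioned on some odd-numbered queue having none. The ring of four queues is the $2\times2$ input-queued switch. The law on paths and the mean on trees follow. We draw three consequences.

- On an even ring, all stationary single-bit policies that are throughput-optimal (zero rates included) have the same stationary law of total backlog.
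- On trees and even rings, the ratio of the mean backlogs under Top-Down and MaxWeight tends to $1$ when any positive rate vector is scaled up to capacity.
- On paths and even rings, the mean delay of Top-Down is at most twice that of the best full-information policy, at every load. On even rings, and on paths with at least six queues, no stationary single-bit policy guarantees a factor below $16/11$.

## I. Introduction

A battery-powered sensor can spare little energy for reporting its state, yet its packets must often be delivered quickly. Designers of medium access protocols therefore need to know how much delay is incurred when the scheduler is told less.

The benchmark is the MaxWeight policy of Tassiulas and Ephremides [2], which reads every queue length. Its delay is understood mainly through bounds and heavy-traffic limits [7]–[9]. Shah, Walton and Zhong [10] obtain bounds of optimal order for switches by emulating a continuous-time product-form network. Their explicit law describes the emulated network, and their scheduler needs its full state.

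At the other extreme are the *queue nonemptiness-based* (QNB) policies, which see only which queues are empty. Small networks were treated in [3], [4]. Li and Negi [5] give rate-stability guarantees for static priorities, which cover the whole capacity region of a tree. Shneer and Stolyar [6] prove stability of random priorities on paths and rings for equal rates below $2/5$.

Mohan, Gopalan and Kumar [1] develop QNB scheduling on paths from two priority rules, *Top-Down* and *Bottom-Up*. They prove strong stability of these rules for up to five queues, and splice them together to handle up to nine. They also show that no QNB policy is uniformly delay optimal on a path with four or more queues. Two further observations in [1] are left unexplained. Under Top-Down, the occupancy bits of the first three queues are independent in steady state. And in simulations, MaxWeight does about as well as Top-Down, although it knows far more.

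We therefore ask: *can the delay of single-bit scheduling be computed exactly, and how does it compare with what queue lengths would buy?*

The $2\times2$ input-queued switch is a useful test case. Its flows $(1,1),(1,2),(2,2),(2,1)$ conflict in a ring. Maximum size matching with random tie-breaking is unstable on this switch [11]. Suppose instead that a tie between two neighbours always goes to the one that comes first around the ring. We will see that this rule is throughput-optimal, has a closed-form stationary law, and attains the heavy-traffic constant found for MaxWeight in [8].

### A. Contributions and Organization

All results concern the independent Bernoulli model of Sec. II.

- In Sec. III we prove a time-reversal identity between Top-Down and Bottom-Up, and solve the even ring (Thm. 2). We know of no earlier closed-form stationary law for a throughput-optimal slotted scheduler on a ring of four or more queues.
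- In Sec. IV we deduce the law on paths of every length, and the mean for spliced policies and trees (Thm. 3).
- In Sec. V we find all throughput-optimal stationary QNB policies on an even ring, and show that our formula for the total backlog applies to each (Thm. 5).
- In Sec. VI we compare Top-Down with MaxWeight in heavy traffic (Thm. 6) and with the optimal policy at all loads (Thm. 8). Sec. VII evaluates the formulas at the rates simulated in [1].

Verifying a stationary law through a reversed process is a classical method [14]. The local step in our reversal is the one behind the discrete-time Burke theorem [12], [13], from which the path case could also be derived one queue at a time. That route is unavailable on a ring, where the decisions within a single slot depend on each other cyclically.

## II. The Scheduling Model and Notation

### A. Queues and Policies

The conflict graph $G=(V,E)$ has $N$ vertices, one per queue. It is a tree with $N\ge2$, or a ring with $N\ge4$ even. In slot $t\ge1$, Queue $i$ receives $A_i(t)\sim\text{Bernoulli}(\lambda_i)$ packets, independently across queues and slots. The scheduler then serves one packet from each member of an independent set of nonempty queues. The indicator vector of this set is $D(t)$.

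Let $Q(t)$ be the queue lengths after the arrivals, and $R(t)$ the numbers of packets left waiting after service:

$$Q(t)=R(t-1)+A(t),\qquad R(t)=Q(t)-D(t).\tag{1}$$

Networks start empty, and $|R|$ denotes $\sum_iR_i$.

A general policy may use the rates, the whole history and randomization. By a *QNB policy* we always mean a stationary one. It draws $D(t)$ from a distribution that depends only on the current set of nonempty queues.

Since $G$ is bipartite, the convex hull of its independent sets is $\Lambda=\{\lambda\ge0:\lambda_i+\lambda_j\le1\ \forall ij\in E\}$. We write

$$\Lambda^o=\{\lambda\ge0:\lambda_i+\lambda_j<1\ \ \forall ij\in E\}.\tag{2}$$

As in [1], zero rates are allowed.

### B. Performance Metric

The *mean backlog* of a policy $\pi$, and its best possible value over general policies, are

$$B^\pi(\lambda)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|R(t)|,\qquad B^*(\lambda)=\inf_\pi B^\pi(\lambda).\tag{3}$$

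The mean sum queue length used in [1] is $B^\pi+\sum_i\lambda_i$. By Little's law, the mean waiting time is $B^\pi/\sum_i\lambda_i$. A policy is *throughput-optimal* if $B^\pi(\lambda)<\infty$ for all $\lambda\in\Lambda^o$.

For a queue $i$ and an edge $e=ij$, put

$$x_i=\frac{\lambda_i}{1-\lambda_i},\qquad r_e=x_ix_j,\qquad g_e=\frac{r_e}{1-r_e}=\frac{\lambda_i\lambda_j}{1-\lambda_i-\lambda_j}.\tag{4}$$

Note that $r_e<1$ exactly when $\lambda_i+\lambda_j<1$. On a path or ring, $r_i$ and $g_i$ refer to the edge $\{i-1,i\}$. The law $\mathrm{Geo}(r)$ gives mass $(1-r)r^k$ to $k=0,1,\dots$, with $0^0=1$.

## III. Ring Conflict Model with $N$ Even: The Stationary Law

### A. Top-Down and Bottom-Up Policies on a Ring

Indices are taken modulo $N$. The Top-Down rule of [1] serves a nonempty queue unless its predecessor is served:

$$D_i=1\iff Q_i>0\ \text{ and }\ D_{i-1}=0.\tag{5}$$

On a ring this is a circular system of equations. If some queue is empty, it has exactly one solution, found by starting at that queue and going around. If no queue is empty, it has two solutions: the indicator $\mathbf o$ of the odd queues and the indicator $\mathbf e$ of the even queues. (An odd ring would have none.) We define $\pi_{TD}$ as follows.

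*At time $t$:*

1. *If some queue is empty, serve the first, third, fifth, … queue of each maximal run of nonempty queues.*
2. *Else, serve the odd queues.*

This policy serves the largest possible number of queues in every slot. The policy $\pi_{BU}$ is defined with $D_{i+1}$ in place of $D_{i-1}$ in (5). It too serves the odd queues when no queue is empty.

### B. Analysis of $\pi_{TD}$

Let

$$\mathcal X=\Big\{R\in\mathbb Z_+^N:\min_{i\text{ odd}}R_i=0\Big\},\qquad w(R)=\prod_ir_i^{R_i}=\prod_ix_i^{R_i+R_{i+1}}.$$

Let $P$ be the transition matrix of $R(t)$ under $\pi_{TD}$. Let $P^*$ be its transition matrix under $\pi_{BU}$ when Queue $i$ has the shifted rate $\lambda_{i-1}$.

**Lemma 1 (Bottom-Up is Top-Down reversed in time).** Both policies leave $\mathcal X$ invariant, and

$$w(R)P(R,R')=w(R')P^*(R',R)\qquad\text{for all }R,R'\in\mathcal X.\tag{6}$$

*Proof.* Let $R\in\mathcal X$, $A\in\{0,1\}^N$ and $Q=R+A$. If an odd queue is empty in $Q$, it is still empty after service. Otherwise $\mathbf o$ solves (5), so $\pi_{TD}$ chooses it, and an odd queue with $R_i=0$ loses its only packet. Thus $\mathcal X$ is invariant.

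When no queue is empty, the other solution $\mathbf e$ would lead out of $\mathcal X$. Hence $\pi_{TD}$ always chooses *the unique solution of (5) with $Q-D\in\mathcal X$*. The same statements hold for $\pi_{BU}$.

Call $(R,D,R')\in\mathcal X\times\{0,1\}^N\times\mathcal X$ a *move* of $\pi_{TD}$ if some arrival vector takes $R$ to $R'$ with departures $D$. That vector must be $A=R'-R+D$, and then $Q=R'+D$. So a triple is a move exactly when $A\in\{0,1\}^N$ and (5) holds. Equivalently, each $i$ falls in one of three cases:

$$\begin{array}{ll}(D_{i-1},D_i)=(1,0)&\text{and }\ R'_i-R_i\in\{0,1\},\\ (D_{i-1},D_i)=(0,1)&\text{and }\ R_i-R'_i\in\{0,1\},\\ (D_{i-1},D_i)=(0,0)&\text{and }\ R_i=R'_i=0.\end{array}\tag{7}$$

The moves of $\pi_{BU}$ are described by (7) with $D_{i+1}$ in place of $D_{i-1}$.

Set $D^*_i=D_{i-1}$, so that $(D^*_{i+1},D^*_i)=(D_i,D_{i-1})$. The list (7) is unchanged if we swap the two entries of the pair and also swap $R$ with $R'$. Therefore

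$$(R,D,R')\longmapsto(R',D^*,R)$$

is a bijection from the moves of $\pi_{TD}$ to the moves of $\pi_{BU}$. The arrivals in the reversed move are $A^*_i=R_i-R'_i+D_{i-1}$.

With $c=\prod_i(1-\lambda_i)$, the two moves have probabilities $c\prod_ix_i^{A_i}$ and $c\prod_ix_i^{A^*_{i+1}}$. Multiply these by $w(R)$ and $w(R')$ respectively. The exponents of $x_i$ then agree:

$$R_i+R_{i+1}+A_i\;=\;R'_i+R_{i+1}+D_i\;=\;R'_i+R'_{i+1}+A^*_{i+1}.$$

Summing over $D$ gives (6). ∎

**Theorem 2.** Let $N\ge4$ be even, let $\lambda\in\Lambda^o$, and put $h=\prod_ix_i$. Under $\pi_{TD}$ on the ring, the law of $R(t)$ converges to

$$\mu(R)=\frac1{1-h}\prod_{i=1}^N(1-r_i)\,r_i^{R_i},\qquad R\in\mathcal X.\tag{8}$$

The total backlog satisfies

$$\mathbb E_\mu z^{|R|}=\frac{1-hz^{N/2}}{1-h}\prod_{i=1}^N\frac{1-r_i}{1-r_iz}\qquad(|z|\le1),\tag{9}$$

$$B^{TD}(\lambda)=\sum_{i=1}^Ng_i-\frac N2\cdot\frac h{1-h}.\tag{10}$$

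In particular, $\pi_{TD}$ is throughput-optimal.

*Proof.* Summing (6) over $R\in\mathcal X$ shows that $w$ is invariant for $P$.

The sum of $w(R)z^{|R|}$ over all of $\mathbb Z_+^N$ is $\prod_i(1-r_iz)^{-1}$. The complement of $\mathcal X$ is $\mathbf o+\mathbb Z_+^N$, and $w(\mathbf o)=\prod_{i\text{ odd}}r_i=h<1$. Hence

$$\sum_{R\in\mathcal X}w(R)z^{|R|}=\frac{1-hz^{N/2}}{\prod_i(1-r_iz)}.$$

So $\mu$ is a stationary probability law, and (9) holds.

From any state, a long enough period without arrivals empties the network. The states reachable from $0$ therefore form the only closed class. This class is aperiodic since $P(0,0)>0$, and it is positive recurrent since it carries $\mu$. This gives convergence in law.

Stationarity also gives $P^t(0,R)\le\mu(R)/\mu(0)$, so the means converge by dominated convergence. Differentiating (9) at $z=1$ gives (10). ∎

*Remark.* Under $\mu$, an even queue has mean backlog $g_i$ and an odd queue has mean backlog $g_i-h/(1-h)$. The mean wait at Queue $i$ is thus at most $\lambda_{i-1}/(1-\lambda_{i-1}-\lambda_i)$, whatever the size of the ring and the load elsewhere.

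## IV. Path and Tree Conflict Models: Top-Down and Spliced Policies

On a tree with a chosen root, $\pi_{TD}$ is the following rule.

*At time $t$:*

1. *Serve the root if it is nonempty.*
2. *Moving away from the root, serve each nonempty queue whose parent is not served.*

A path rooted at its first, last or middle queue gives, respectively, the Top-Down, Bottom-Up and spliced policies of [1].

**Theorem 3.** Let $\lambda\in\Lambda^o$.

(a) On a path rooted at Queue 1, we have $R_1(t)=0$, and $(R_2(t),\dots,R_N(t))$ converges in law to independent variables $\mathrm{Geo}(r_2),\dots,\mathrm{Geo}(r_N)$.

(b) On every tree, for every choice of root,

$$B^{TD}(\lambda)=\sum_{e\in E}g_e.\tag{11}$$

*Proof.* (a) Close the path into an even ring by adding queues of rate zero. These stay empty, so the ring policy acts on the path as the path policy. Now $r_1=h=0$. The conditioning on $\mathcal X$ in (8) therefore has no effect, and the law is a product.

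(b) The queues on the route from the root to a vertex $v$ are unaffected by all other queues, and they evolve as in (a). So $\mathbb ER_v(t)\to g_e$, where $e$ joins $v$ to its parent. Sum over $v$. ∎

*Remark.* By (1) and (a), the stationary queue lengths $Q_1,\dots,Q_N$ on a path are independent. This explains the independence of the three bits noticed in [1]. The theorem also gives strong stability for every $N$, which [1] lists as future work.

## V. Characterizing the Throughput-Optimal QNB Policies on Rings

One might hope that another QNB policy has smaller delay on the ring. To rule this out, we show that throughput optimality forces a one-sided form of Property $\mathcal P$ of [1]. That property requires a departure from an edge whenever either of its queues is nonempty.

**Lemma 4.** Let $\pi$ be a throughput-optimal QNB policy on a tree or even ring. Each edge $e$ can be assigned an endpoint $v(e)$, with distinct edges receiving distinct endpoints, so that $\pi$ serves a queue of $e$ whenever $v(e)$ is nonempty.

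The proof saturates one queue and gives the others rates of very different sizes. It is in Appendix A.

**Theorem 5.** On an even ring, a QNB policy is throughput-optimal if and only if both of the following hold.

1. It agrees with $\pi_{TD}$ in all states with an empty queue, or it agrees with $\pi_{BU}$ in all such states.
2. When no queue is empty it chooses $\mathbf o$ or $\mathbf e$, with arbitrary probabilities.

Under every such policy, $|R(t)|$ has the limiting law (9), and the mean backlog is (10).

*Proof.* Suppose the policy is throughput-optimal, and apply Lem. 4. If $v(\{i-1,i\})=i$ for some $i$, distinctness forces $v(\{i,i+1\})=i+1$, and so on around the ring. A nonempty queue is then served whenever its predecessor is not, which is (5). Otherwise $v(\{i-1,i\})=i-1$ for all $i$, which is the Bottom-Up rule. This gives conditions 1 and 2.

Conversely, run any policy obeying (5) alongside $\pi_{TD}$, with the same arrivals. Write $Q,D$ and $\tilde Q,\tilde D$ for the two networks. We claim that $Q-\tilde Q$ is always an integer multiple $k(\mathbf o-\mathbf e)$. This holds initially, and there are three cases for the next slot.

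- If $k=0$, then $D=\tilde D$, or both lie in $\{\mathbf o,\mathbf e\}$.
- If $k>0$, all odd queues are nonempty in $Q$ and all even queues are nonempty in $\tilde Q$. So $\mathbf o$ solves (5) for $Q$, and $\mathbf e$ solves it for $\tilde Q$. Solutions are unique unless they are $\mathbf o$ and $\mathbf e$, so $D,\tilde D\in\{\mathbf o,\mathbf e\}$.
- The case $k<0$ is symmetric.

In each case $D-\tilde D$ is a multiple of $\mathbf o-\mathbf e$, which proves the claim. The entries of $\mathbf o-\mathbf e$ sum to zero, so the two total backlogs agree on every sample path.

Finally, reflecting the ring exchanges Top-Down with Bottom-Up and leaves (9) unchanged. ∎

## VI. Delay with QNB Policies

### A. Comparison with MaxWeight

MaxWeight ($MW$) chooses $D(t)$ to maximize $\langle Q(t),D(t)\rangle$. Ties are broken by any fixed, possibly randomized, rule that depends only on $Q(t)$.

**Theorem 6.** Let $G$ be a tree or an even ring. Let $\nu\in\Lambda$ have positive entries and a nonempty set of tight edges $F=\{ij\in E:\nu_i+\nu_j=1\}$. For $\lambda=(1-\epsilon)\nu$,

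$$\lim_{\epsilon\downarrow0}\epsilon B^{TD}(\lambda)=\lim_{\epsilon\downarrow0}\epsilon B^{MW}(\lambda)=\begin{cases}(N-1)\,\nu_1\nu_2&\text{if }G\text{ is a ring and }F=E,\\[2pt] \sum_{ij\in F}\nu_i\nu_j&\text{otherwise.}\end{cases}\tag{12}$$

The Top-Down limit is read off from (10) and (11). The MaxWeight limit comes from the drift method of [7]–[9]. Those papers order arrivals and service differently from (1), so Appendix B gives the calculation in full.

### B. Comparison with the Optimal Policy

For an edge $e=ij$, consider a single server fed by both arrival streams:

$$W_e(t)=\big(W_e(t-1)+A_i(t)+A_j(t)-1\big)^+,\qquad W_e(0)=0.$$

At most one packet leaves $e$ per slot. By induction, every policy therefore satisfies the standard bound (see, e.g., [18])

$$R_i(t)+R_j(t)\ge W_e(t).\tag{13}$$

Thm. 3 with $N=2$ shows that $W_e(t)$ converges to $\mathrm{Geo}(r_e)$, and that its mean converges to $g_e$.

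On a path of three queues, the optimum is attained by the QNB policy $\tilde\pi^{(3)}_{IQ}$ of [1], [3]. We next compute its advantage in heavy traffic.

**Proposition 7.** On the three-queue path, let $0<a<1$ and $\lambda=(1-\epsilon)(a,1-a,a)$. As $\epsilon\downarrow0$,

$$\epsilon B^*(\lambda)\to\tfrac{11}8\,a(1-a),\qquad \frac{B^{TD}(\lambda)}{B^*(\lambda)}\to\frac{16}{11},\qquad\frac{B^{MW}(\lambda)}{B^*(\lambda)}\to\frac{16}{11}.$$

The proof, in Appendix C, identifies the limit with that of a fork-join queue solved in [15], [16].

**Theorem 8.** (a) On a tree or even ring with maximum degree $\Delta$, we have $B^{TD}(\lambda)\le\Delta B^*(\lambda)$ for all $\lambda\in\Lambda^o$. In particular, the factor is $2$ on paths and even rings.

(b) Let $G$ be an even ring, or a path with $N\ge6$. If a QNB policy $\pi$ satisfies $B^\pi(\lambda)\le cB^*(\lambda)$ for all $\lambda\in\Lambda^o$, then $c\ge16/11$.

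*Proof.* (a) Summing (13) over the edges counts each queue at most $\Delta$ times. Hence $\Delta B^*\ge\sum_eg_e$, which is at least $B^{TD}$ by (10) and (11).

(b) Such a policy is throughput-optimal. On a ring, Thm. 5 shows that it acts as Top-Down or Bottom-Up on any three consecutive queues when the others are empty.

On a path, the assignment of Lem. 4 misses exactly one vertex $m$, and each edge is assigned its endpoint farther from $m$. Since $N\ge6$, at least three queues lie on one side of $m$. When all other queues are empty, $\pi$ acts on three consecutive ones of these as Top-Down or Bottom-Up.

In both cases, give the three queues the rates of Prop. 7, give the others rate zero, and let $\epsilon\downarrow0$. ∎

*Remark.* For paths with $N\ge6$, part (b) makes the nonexistence theorem of [1] quantitative. Every QNB policy exceeds the optimal mean delay by more than 45% at some load.

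## VII. Numerical Comparison

The table gives mean sum queue lengths at the three rate vectors listed for the path simulations in [1]. The Top-Down column is $\sum_eg_e+\sum_i\lambda_i$. We ran no new simulations.

| $N$ | Top-Down (exact) | MaxWeight (simulated in [1]) |
|---|---|---|
| 4 | 37.98 | 57.30 |
| 5 | 94.47 | 88.24 |
| 15 | 108.86 | 107.88 |

The last two rows, at load $0.999$, are close, as Thm. 6 suggests. The first row is not. For that row [1] also reports $45.96$ for a policy which, by the dominance results there, should do no worse than Top-Down. The simulated rates may therefore have differed from the listed ones.

On three queues, [1] reports a saving of up to 30% over MaxWeight near capacity. Prop. 7 gives the limiting saving $5/16=31.25\%$.

## VIII. Conclusion and Future Work

With independent Bernoulli arrivals, Top-Down and Bottom-Up are time reversals of each other, up to a shift of the rates. This solves Top-Down on paths and even rings. It also fixes the total backlog of every throughput-optimal QNB policy on an even ring. On trees and even rings, the queue lengths read by MaxWeight bring no first-order gain in mean delay along positive rays to the capacity boundary.

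We have not determined the best delay guarantee of QNB policies on even rings and long paths, which lies between $16/11$ and $2$. Thm. 6 compares only means, and it would be natural to compare distributions. The reversal uses the Bernoulli weights, so cliques of queues and general batch arrivals need a new idea.

## IX. Appendix

### A. Proof of Lem. 4

For $S\subseteq V$, let $\mathcal F(S)$ be the family of sets served with positive probability when the set of nonempty queues is $S$. Let $p>0$ be the smallest of all these probabilities. The maximal cliques of the induced graph $G[S]$ are its edges and its isolated vertices.

**Step 1.** *If $S\ne\emptyset$, every $I\in\mathcal F(S)$ meets every maximal clique $K$ of $G[S]$.*

Let $0<\epsilon\le1/2$. Give rate $(1-\epsilon)/2$ to the queues of $S$ and rate zero to the others. If $K$ is an isolated vertex of $G[S]$, raise its rate to $1-\epsilon$. The rate vector lies in $\Lambda^o$, and $K$ has total rate $1-\epsilon$.

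In each slot all queues of $S$ receive a packet with probability at least $4^{-N}$. If some $I\in\mathcal F(S)$ missed $K$, the mean number of departures from $K$ per slot would be at most $1-p4^{-N}$. For small $\epsilon$ this contradicts stability.

Next, say that $S$ *drains to* $v\in S$ if $S\setminus\{v\}$ can be listed as $u_1,\dots,u_m$ so that each $u_k$ belongs to some member of $\mathcal F(\{u_k,\dots,u_m,v\})$.

**Step 2.** *If $S$ drains to $v$, there is a clique $K$ with $v\in K\subseteq S$ that meets every $I\in\mathcal F(S')$ whenever $v\in S'\subseteq S$.*

For $m=0$ this is Step 1. Otherwise set $\theta=p/(4m)$ and $\lambda_{u_k}=\theta^{2^{m-k}}$. These rates sum to at most $1/2$, and $\prod_{l>k}\lambda_{u_l}=\lambda_{u_k}/\theta$. Give rate zero to the queues outside $S$.

Consider the *saturated* network, in which $v$ is declared nonempty in every slot. There $X(t)=(R_{u_1}(t),\dots,R_{u_m}(t))$ is a Markov chain with $X(0)=0$. Let $E_k(t)$ be the event that its first nonzero coordinate is the $k$th.

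Given $E_k(t)$, with probability at least $\lambda_{u_k}/(2\theta)$ the next slot brings a packet to every $u_l$ with $l>k$ and to no $u_l$ with $l<k$. The nonempty set is then $\{u_k,\dots,u_m,v\}$, and $u_k$ is served with probability at least $p$. Hence

$$\mathbb ED_{u_k}(t+1)\ge2m\lambda_{u_k}\,\mathbb P(E_k(t)).$$

Departures cannot outnumber arrivals, so $\sum_{t<T}\mathbb P(E_k(t))\le T/(2m)$. Summing over $k$ gives $\sum_{t<T}\mathbb P(X(t)=0)\ge T/2$. Thus $0$ is positive recurrent. By the renewal-reward theorem, almost surely each $u_k$ is served at long-run rate $\lambda_{u_k}$, and $v$ is served at some constant rate $s$.

Suppose the claim fails. Then each clique $K$ with $v\in K\subseteq S$ is missed by some $I\in\mathcal F(S')$ with $v\in S'\subseteq S$. After each visit of $X$ to $0$, the pair $(S',I)$ occurs with a fixed positive probability. So $K$ is idle in a positive fraction of slots, that is,

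$$s+\sum_{u\in K\setminus\{v\}}\lambda_u<1.$$

Choose $\lambda_v>s$ so that these finitely many inequalities hold with $\lambda_v$ in place of $s$. Then $\lambda\in\Lambda^o$.

Drive the real and saturated networks with the same arrivals and random choices. Let $\hat D_v$ be the service to $v$ in the saturated network, which is independent of $A_v$. Put

$$Z(t)=\sum_{\tau=1}^t\big(A_v(\tau)-\hat D_v(\tau)\big).$$

The two networks agree as long as $Z(t-1)+A_v(t)\ge1$, and during that time $R_v(t)=Z(t)$.

Since $Z(t)/t\to\lambda_v-s>0$, there is a $t_0$ such that, with positive probability, $Z(t)\ge1$ for all $t\ge t_0$. Replacing $A_v(1),\dots,A_v(t_0)$ by ones only increases $Z$, and makes it independent of those variables. So, with positive probability, those arrivals all equal one and also $Z(t)\ge1$ for all $t\ge t_0$.

On this event the networks agree forever and $R_v(t)\to\infty$. Fatou's lemma gives $B^\pi(\lambda)=\infty$, a contradiction.

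**Step 3.** *For every nonempty $S$ and every maximal clique $K$ of $G[S]$, there is a $v\in K$ such that*

(i) *$S$ drains to $v$, and*

(ii) *for each $u\in K$, there is an $S'$ with $v\in S'\subseteq S$ and $\{u\}\in\mathcal F(S')$.*

We use induction on $|S|$. The case $|S|=1$ follows from Step 1. Otherwise take any $I\in\mathcal F(S)$.

If $I$ contains some $u\notin K$, then $K$ is still maximal in $G[S\setminus\{u\}]$. Take the vertex $v$ given by induction, and put $u$ first in the list.

If $I\subseteq K$, then $I=\{u\}$ for some $u\in K$. By Step 1, $u$ lies in every maximal clique of $G[S]$, so it is adjacent to all other vertices of $S$. Hence $K\setminus\{u\}$ is a nonempty maximal clique of $G[S\setminus\{u\}]$. Take the vertex $v$ given by induction for this clique, and again put $u$ first. Condition (ii) holds for $u$ with $S'=S$, and for the rest of $K$ by induction.

**Conclusion.** Apply Step 3 with $S=V$ and $K=e$, and call the resulting vertex $v(e)$. By (i), Step 2 supplies a clique that is served whenever $v(e)$ is nonempty. By (ii), any such clique contains $e$, and so equals $e$. This also shows that $v(e)$ determines $e$. ∎

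### B. Proof of Thm. 6

**Top-Down.** For $e=ij\in F$ we have $\epsilon g_e\to\nu_i\nu_j$. For other edges $g_e$ stays bounded. This settles trees.

On a ring, $h=\prod_{i\text{ odd}}r_i=\prod_{i\text{ even}}r_i$. If some edge is not tight, $h$ stays away from $1$, and the last term of (10) is bounded. If every edge is tight, put $\sigma^2=\nu_1\nu_2$. Then $1-r_i\sim\epsilon/\sigma^2$, so $1-h\sim N\epsilon/(2\sigma^2)$. Now (10) gives $\epsilon B^{TD}\to N\sigma^2-\sigma^2$.

**MaxWeight.** We use the following consequence of Hajek's theorem [17], as in [7], [8].

> Let $Y\ge0$ be a function of an irreducible, aperiodic, positive recurrent Markov chain. Suppose one step changes $Y$ by at most $d$, and the mean change is at most $-\eta<0$ whenever $Y\ge\kappa$. Then each stationary moment of $Y$ is bounded in terms of its order and $d,\eta,\kappa$ alone.

Norms below are Euclidean. MaxWeight satisfies $\langle Q,D\rangle\ge\langle Q,y\rangle$ for all $y\in\Lambda$. Taking $y=\lambda+\eta Q/\|Q\|$ with $\eta>0$ small shows that $\|Q\|^2$ has drift at most $N-2\eta\|Q\|$.

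So the chain $Q(t)$, on the class reachable from $0$, is positive recurrent. By concavity of the square root, the drift of $\|Q\|$ is at most $-\eta/2$ when $\|Q\|$ is large, so all stationary moments are finite. As in the proof of Thm. 2, $B^{MW}=\mathbb E|Q|-\sum_i\lambda_i$. Here and below, expectations are stationary.

*State-space collapse.* Let $b_e$ be the indicator vector of the edge $e$. Write $Q=Q_\parallel+Q_\perp$, where $Q_\parallel$ is the projection of $Q$ on the cone generated by $\{b_e:e\in F\}$. Then $\langle Q_\parallel,Q_\perp\rangle=0$, and $\langle Q_\perp,b_e\rangle\le0$ for $e\in F$.

Since $\nu$ is positive and the other edges have slack, there is a $\delta>0$, depending only on $\nu$, such that $\nu+\delta Q_\perp/\|Q_\perp\|\in\Lambda$ whenever $Q_\perp\neq0$. Put $U=\nu-D$. For $e=ij\in F$ we have $\langle b_e,U\rangle=1-D_i-D_j\in\{0,1\}$. These two facts give

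$$\langle Q,U\rangle\le-\delta\|Q_\perp\|,\qquad\langle Q_\parallel,U\rangle\ge0.\tag{14}$$

In particular $\langle Q_\perp,U\rangle\le-\delta\|Q_\perp\|$.

Let $A$ be the next arrival vector. The next value of $\|Q_\perp\|$ is the distance from $Q+A-D$ to the cone, so it is at most $\|Q_\perp+A-D\|$. For $\epsilon\|\nu\|\le\delta/2$, the drift of $\|Q_\perp\|^2$ is therefore at most $N-\delta\|Q_\perp\|$. Also, $\|Q_\perp\|$ changes by at most $\sqrt N$ per step. The quoted bound gives $\mathbb E\|Q_\perp\|^2=O(1)$ as $\epsilon\downarrow0$.

*The main term.* Let $H$ be the orthogonal projection on the span of $\{b_e:e\in F\}$. We have $A-D=(A-\lambda)+(U-\epsilon\nu)$, with $A$ independent of $(Q,D)$. Stationarity of $\|HQ\|^2$ gives

$$2\epsilon\,\mathbb E\langle Q,H\nu\rangle=2\,\mathbb E\langle Q,HU\rangle+\mathbb E\|H(A-\lambda)\|^2+\mathbb E\|H(U-\epsilon\nu)\|^2.\tag{15}$$

Since $\mathbb ED=\lambda$, each edge of $F$ is idle with probability $\epsilon$. Hence $\mathbb P(HU\ne0)\le|F|\epsilon$, and the last term of (15) is $O(\epsilon)$.

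By (14), $0\le\langle Q_\parallel,U\rangle\le-\langle Q_\perp,U\rangle\le\sqrt N\|Q_\perp\|$. Therefore

$$|\langle Q,HU\rangle|=|\langle Q_\parallel,U\rangle+\langle Q_\perp,HU\rangle|\le2\sqrt N\,\|Q_\perp\|\,\mathbb I_{\{HU\ne0\}}.$$

By Cauchy–Schwarz, the first term on the right of (15) is $O(\sqrt\epsilon)$.

For the left side, $2\nu-\mathbf 1$ is orthogonal to every $b_e$ with $e\in F$, so $2H\nu=H\mathbf 1$. Also $\|Q-HQ\|\le\|Q_\perp\|$. The left side of (15) is thus $\epsilon\,\mathbb E|Q|+O(\epsilon)$. We conclude that

$$\epsilon B^{MW}\to\sum_iH_{ii}\,\nu_i(1-\nu_i).$$

The matrix $H$ is block diagonal over the components of the graph $(V,F)$. On a component with $n\ge2$ vertices, $\nu_i(1-\nu_i)$ is constant and equals $\nu_i\nu_j$ for each of its edges $ij$. The block has trace $n-1$, the rank of the incidence matrix of a connected bipartite graph. Each component is a tree unless it is the whole ring. This gives (12). ∎

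### C. Proof of Prop. 7

Write $W_1$ and $W_3$ for the processes $W_e$ of the edges $\{1,2\}$ and $\{2,3\}$. By (13), every policy has $|R(t)|\ge\max(W_1(t),W_3(t))$.

The policy $\tilde\pi^{(3)}_{IQ}$ serves Queues 1 and 3 if both are nonempty. Otherwise it serves Queue 2 if possible, and failing that any nonempty queue. It serves each edge that holds a packet, so (13) is an equality for both edges. It also preserves $\min(R_1,R_3)=0$. Hence it attains the lower bound. Reversing the order of the arrivals now gives

$$B^*=\mathbb E\max_{j\in\{1,3\}}\ \sup_{t\ge0}S_j(t),\qquad S_j(t)=\sum_{\tau=1}^t\big(A_2(\tau)+A_j(\tau)-1\big).$$

Let $\sigma^2=a(1-a)$. By the functional central limit theorem, the two processes $(\epsilon/\sigma^2)S_j(\lfloor\sigma^2t/\epsilon^2\rfloor)$ converge jointly to $\beta_2(t)+\beta_j(t)-t$. Here $\beta_1,\beta_2,\beta_3$ are independent standard Brownian motions.

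Apply Kolmogorov's inequality on the intervals $[2^kT,2^{k+1}T]$, $k\ge0$. It shows that a scaled process is nonnegative at some time after $T$ with probability $O(1/T)$, uniformly for small $\epsilon$. So the suprema converge jointly as well. They are uniformly integrable, being scaled geometric variables with bounded means. Thus

$$\frac{\epsilon B^*}{\sigma^2}\to\gamma:=\mathbb E\max_{j\in\{1,3\}}\ \sup_{t\ge0}\big(\beta_2(t)+\beta_j(t)-t\big).$$

To find $\gamma$, consider two $M/M/1$ queues with independent unit-rate servers and a common Poisson arrival stream of rate $\rho<1$. A job is complete when both of its copies have been served. Nelson and Tantawi [16], using [15], proved that its mean response time is $(12-\rho)/(8(1-\rho))$. The number of incomplete jobs is the length of the longer queue. By Little's law, that length has mean

$$\frac{12-\rho}8\cdot\frac\rho{1-\rho}.$$

The two stationary queue lengths are jointly distributed as $\sup_t(\Pi_2(t)-\Pi_j(t))$, $j\in\{1,3\}$. Here $\Pi_2,\Pi_1,\Pi_3$ are independent Poisson processes of rates $\rho,1,1$. Scale space by $1-\rho$ and time by $(1-\rho)^{-2}$. The argument above gives the same Brownian limit, so

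$$\gamma=\lim_{\rho\uparrow1}\frac{\rho(12-\rho)}8=\frac{11}8.$$

By Thm. 6, both $\epsilon B^{TD}$ and $\epsilon B^{MW}$ tend to $2\sigma^2$. The two ratios follow. ∎
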